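# Tight Long-term Memory Guarantees for Experts and Sparse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the best-of-both-worlds theorem of Zheng, Luo, Diakonikolas and Wang (2019) for tracking a benchmark that switches $S-1$ times among $n$ of $K$ experts over $T$ rounds. Their stochastic bound charges $(\ln T)/\alpha_i$ for every visit to an expert with gap $\alpha_i$. We show that this can be polynomially suboptimal, because returning to a hard expert is cheap if only easy experts were best in the meantime. We give one parameter-free algorithm that is optimal up to constants both for adversarial losses and for stochastic losses with a common gap. On long enough horizons, it is also optimal up to logarithms for every profile of gaps and visit counts.

For bandits with $\rho$-sparse losses, we improve their bound to $O(\sqrt{nKT}+(n\rho S)^{1/3}T^{2/3})$. A lower bound then determines the minimax regret against adaptive environments, up to constants when $K\ge\rho\ln(e+T)$. This answers their open question for such environments.

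## 1 Introduction

A learner has long-term memory if it pays less for returning to a previously good action than for discovering a new one. We study how small this price can be in the expert problem and in the multi-armed bandit (MAB) problem. In both, the learner chooses among $K$ actions for $T$ rounds. It competes with a sequence that switches at most $S-1$ times and uses at most $n$ distinct actions.

Bousquet and Warmuth (2002) gave the first efficient expert algorithm with such a guarantee. Koolen et al. (2012) and Robinson and Herbster (2021) sharpened its worst-case bound. Warmuth and Koolen (2014) asked whether one can also do better on easy data. Zheng et al. (2019) answered with a single algorithm whose regret is

$$O\Big(\sqrt{T(S\ln T+n\ln(K\ln T))}\Big)\qquad\text{for adversarial losses,}\tag{1}$$

$$O\Big(\sum_{i}\frac{S_i\ln T+\ln(K\ln T)}{\alpha_i}\Big)\qquad\text{for piecewise stochastic losses.}\tag{2}$$

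Here $S_i$ counts the benchmark's visits to action $i$, and $\alpha_i$ is the gap during these visits. For MAB with $\rho$-sparse losses they proved the bound

$$O\Big((\rho S)^{1/3}(nT)^{2/3}+n\sqrt{T\rho\ln K}+nK^3\ln T\Big)\tag{3}$$

and asked for the optimal rate.

To our knowledge, (2) and (3) are still the best published bounds in their settings. Pasteris et al. (2024) removed the factor $\ln T$ from adversarial switching regret without memory. Assos et al. (2026) study small recurring pools in online convex optimization. Azizi et al. (2022) consider bandits with few optimal arms, assuming piecewise stationary rewards or known task boundaries.

**Overview of our contributions.** Our main result, Theorem 3, strengthens (1) and (2) with a single algorithm that knows only $K$ and $T$.

1. We improve (2) by polynomial factors when the gaps differ. Up to logarithms, a return to action $i$ costs $1/\max\{\alpha_i,\beta\}$, where $\beta$ is the smallest gap since the previous visit to $i$. For example, take $K=n=2$, $S=T^{1/3}$, $\alpha_1=T^{-1/3}$ and $\alpha_2=1$. Both (1) and (2) are then at least $T^{2/3}$, while our regret is $O(T^{1/3}\ln T)$. On long enough horizons, the new bound is optimal up to logarithms for every profile $(S_i,\alpha_i)_{i\le n}$. (Sections 3.2 and 3.3)

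2. The same algorithm replaces $\ln T$ by $\ln(e+\alpha_i^2T/S_i)$ in (2) and by $\ln(en)$ in (1), and it removes the $\ln\ln T$ terms. For a common gap, we prove that both bounds are optimal up to constants. (Sections 3.1–3.3)

3. We improve (3) to $O(\sqrt{nKT}+(n\rho S)^{1/3}T^{2/3})$ and prove a lower bound that determines the minimax rate against adaptive environments. For constant $n,\rho$ and $K=S=\sqrt T$, this rate is $\Theta(T^{5/6})$. In that case both (3) and the $\tilde O(\sqrt{KST})$ bound of Auer et al. (2002) are at least linear. (Section 4)

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. We assume $K,T\ge2$, $S\le T$ and $n\le\min\{S,K\}$. All hidden constants are universal.

In round $t$, the learner draws $I_t$ from a distribution $p_t$ on $[K]$, and the environment picks $\ell_t\in[-1,1]^K$. The environment may be *adaptive*: it may use $I_1,\dots,I_{t-1}$, but not the learner's randomness in round $t$. The learner then sees $\ell_t$ in the expert problem, and only $\ell_t(I_t)$ in MAB. We write $\mathbb E_t$ for expectation given the history before round $t$.

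Let $r_t(i)=p_t^\top\ell_t-\ell_t(i)\in[-2,2]$. The regret against a fixed benchmark $i_1,\dots,i_T$ is

$$\mathcal R=\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i_t)\big)=\mathbb E\sum_{t=1}^T r_t(i_t).$$

A *visit* is a maximal interval on which the benchmark is constant. Let $\mathcal J$ be the set of actions the benchmark uses, and let $S_i$ be the number of visits to $i$. We assume $|\mathcal J|\le n$ and $\sum_iS_i\le S$. Our $S_i$ agrees with that of Zheng et al. (2019) up to a factor of three.

**Stochastic setting.** We use the model of Zheng et al. (2019). Each $i\in\mathcal J$ has a gap $\alpha_i\in(0,2]$ such that $\mathbb E_t[\ell_t(i')-\ell_t(i)]\ge\alpha_i$ whenever $i_t=i$ and $i'\ne i$.

For a visit $\sigma$ to action $i$, put $\alpha_\sigma=\alpha_i$. Let $\beta_\sigma$ be the minimum of $\alpha_{i_t}$ over the rounds strictly between the previous visit to $i$ and $\sigma$. For a first visit, put $\beta_\sigma=0$.

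**Confidence-rated actions.** Following Blum and Mansour (2007), one may attach a score $z_t\in[0,1]$ to an action and control $\sum_tz_tr_t(i)$. Zheng et al. (2019) obtain long-term memory by learning these scores with two-action sub-routines, and they keep copies of each action for different learning rates. We retain this architecture and change how the scores are produced.

## 3 A Sharper Framework for the Expert Problem

We use two one-dimensional sub-routines. In each round, each outputs a number in $[0,1]$ and then receives an input $x_t\in[-2,2]$. The first gives the optimal logarithms, and the second gives the polynomial improvement. Their guarantees are proved in Appendix A.

### 3.1 Confidence scores that can reach zero

The sub-routine $\mathrm{Conf}(\eta,\delta)$ starts at $z_1=0$ and updates

$$z_{t+1}=\mathrm{clip}_{[0,1]}\Big(z_t+\eta(z_t+\delta)(x_t-\eta x_t^2)\Big).$$

The update is multiplicative in $z_t+\delta$. This shift comes from competitive analysis (see Buchbinder et al., 2012). It makes the cost of keeping an action available of order $\eta\delta T$, whereas the constraint $z_t\ge\delta$ would cost order $\delta T$.

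**Lemma 1.** Let $0<\eta\le1/10$ and $0<\delta\le1$. If $U\subseteq[T]$ is a union of $s$ intervals, then

$$\sum_{t\in U}x_t\le\sum_{t=1}^Tz_t(x_t-\eta x_t^2)+3\eta\sum_{t\in U}x_t^2+8\eta\delta T+\frac{s\ln(1+1/\delta)}{\eta}.$$

### 3.2 Best of both worlds

The term $\eta\sum_{t\in U}x_t^2$ forces a learning rate of order at most $\alpha_i$, so every return to $i$ costs at least $1/\alpha_i$ in this analysis. To avoid that cost, we pause the slow learner while another action is clearly better, and resume it quickly afterwards. The pausing mechanism must have a large learning rate, yet pay no variance term while $i$ is best.

The sub-routine $\mathrm{Gate}(\eta)$ does this. It starts at $v_1=1/2$ and updates

$$v_{t+1}=\Big(1-\frac1T\Big)\Big(v_t+\eta v_t(1-v_t)(x_t+2\eta x_t^2)\Big)+\frac1{2T}.$$

Its quadratic correction has the opposite sign to the one in Conf.

**Lemma 2.** Let $0<\eta\le1/10$ and $\Lambda=\ln(8T)$. On every interval $I\subseteq[T]$,

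$$\sum_{t\in I}(1-v_t)x_t\le\frac\Lambda\eta,\qquad-\sum_{t\in I}v_tx_t\le\frac\Lambda\eta+4\eta\sum_{t\in I}v_tx_t^2.$$

Asymmetric guarantees of this kind appear in Even-Dar et al. (2008) and Sani et al. (2014), and the mixing step is Fixed-share (Herbster and Warmuth, 1998).

Since the gaps are unknown, we place gates in series, from fastest to slowest. Kapralov and Panigrahy (2011), Daniely and Mansour (2019) and Pasteris et al. (2024) use chains of two-action learners to combine predictions across time scales. Our chain instead filters the feedback that reaches a slower learner. The master is Prod (Cesa-Bianchi et al., 2007) with multiple learning rates (Gaillard et al., 2014; Koolen and van Erven, 2015).

> **Algorithm 1: A gated reduction for long-term memory**
>
> Set $L=\lceil\log_4T\rceil$ and $\eta_k=2^{-k}/128$ for $0\le k\le L$. For each action $i$, create:
>
> - one instance of $\mathrm{Gate}(\eta_k)$ for each $0\le k<L$, with outputs $v_t^k(i)$;
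> - one *copy* $j=(k,a,h)$ for each $0\le k\le L$, $0\le a\le L-k$ and $h\in\{0,k\}$. It has weight $w_1(i,j)=2^{k-L}/(8K)$ and an instance of $\mathrm{Conf}(\eta_k,4^{-a})$, with outputs $z_t(i,j)$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\mu_t^k(i)=\prod_{k'<k}v_t^{k'}(i)$, so that $\mu_t^0(i)=1$.
> 2. Play $p_t(i)\propto\sum_{j=(k,a,h)}\eta_k\,\mu_t^h(i)\,z_t(i,j)\,w_t(i,j)$, or play uniformly if all these sums vanish. Observe $\ell_t$.
> 3. Set $x_t^k(i)=\mu_t^k(i)r_t(i)$ for $0\le k\le L$. For $k<L$, feed $x_t^k(i)$ to gate $k$ of action $i$.
> 4. For each copy $j=(k,a,h)$ of each action $i$, feed $x_t^h(i)$ to its Conf instance and set $w_{t+1}(i,j)=w_t(i,j)\big(1+\eta_kz_t(i,j)x_t^h(i)\big)$.

The algorithm takes $O(K\ln^2T)$ time per round. Our main result follows (see Appendix B.1 for the proof).

**Theorem 3.** Let $\Gamma=S\ln(en)+n\ln K$ and $d=\min\{n,L\}$. Algorithm 1 satisfies all of the following, for every benchmark.

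(a) For arbitrary losses, $\mathcal R=O(\sqrt{T\Gamma})$.

(b) In the stochastic setting,
$$\mathcal R=O\Big(\sum_{i\in\mathcal J}\frac{S_i\ln(e+\alpha_i^2T/S_i)+\ln K}{\alpha_i}\Big).$$

(c) In the stochastic setting, also
$$\mathcal R=O\Big(\sum_{i\in\mathcal J}\frac{\ln K}{\alpha_i}+\sum_{\text{visits }\sigma}\frac{\ln T}{\max\{\alpha_\sigma,\ \beta_\sigma/d\}}\Big).$$

Up to constants, (a) is never larger than (1), and neither (b) nor (c) is ever larger than (2). In the two-action example of Section 1, only the first visit to action 1 is charged at the small gap.

### 3.3 Optimality

The next theorem shows how close these bounds are to the best possible (see Appendix B.2 for the proof).

**Theorem 4.**

(a) Let $n\ge2$ and $0<\alpha\le1/4$. Over stochastic instances with all gaps at least $\alpha$, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{T\Gamma},\ \frac{\Gamma+S\ln(1+\alpha^2T/S)}\alpha\Big\}\Big),$$
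and Algorithm 1 attains it.

(b) Fix $0<\alpha_1\le\dots\le\alpha_n\le1$ and positive integers $S_1,\dots,S_n$. Consider the stochastic instances whose benchmark actions can be given distinct labels in $[n]$ so that label $i$ has gap at least $\alpha_i$ and at most $S_i$ visits. Put
$$Q_m=1+\sum_{i\le m}S_i-\max_{i\le m}S_i,\qquad H=\max_{m\in[n]}\frac{Q_m}{\alpha_m}.$$
On this class, Algorithm 1 has regret $O(H(\ln K+\ln^2T)\ln T)$. If $T\ge\max_mQ_m/\alpha_m^2$, every algorithm has worst-case regret $\Omega(H)$.

Letting $\alpha\to0$ in (a) shows that Theorem 3(a) is minimax optimal when $n\ge2$ and $\Gamma\le T$. Part (b) identifies the slack in (2): at each scale of gaps, visits to the most frequent action need not be counted.

## 4 Tight Rates under Bandit Feedback

We now assume bandit feedback and $\|\ell_t\|_0\le\rho$ for some $\rho\in[K]$. Let $\mathcal R^\star$ be the minimax regret over adaptive environments and fixed benchmarks, when the learner knows $T,K,S,n,\rho$. Define

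$$\Phi=\min\Big\{T,\ \sqrt{KST},\ \sqrt{nKT}+(n\rho S)^{1/3}T^{2/3}\Big\},\qquad\lambda=\ln\Big(e+\frac T{\rho S}\Big).$$

**Negative result.** The exponent $2/3$ in (3) cannot be improved in this model.

**Theorem 5.** If $n\ge2$ and $S\ge3$, then $\mathcal R^\star=\Omega(\Phi)$.

The environment hides rewards on random actions and withdraws each reward once the learner finds it. Withdrawal upon discovery was used by Marinov and Zimmert (2021) and Qian and Wei (2026) to rule out adaptation to $S$. We combine it with a benchmark pool drawn independently of the losses, so that the learner's observations say nothing about the pool. The proof is in Appendix C.1.

**A matching algorithm.** An action whose loss is rarely nonzero contributes little to the benchmark. By sparsity, few actions have nonzero losses often. We can therefore collect the relevant actions by uniform exploration and run an ordinary switching algorithm on them.

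The switching algorithm $\mathcal B(M,s)$, defined in Appendix A, is mirror descent on $M$ slots. Its regularizer modifies the entropy and log-barrier hybrid of Bubeck et al. (2018).

**Lemma 6.** Suppose the slot losses $y_t\in[-1,1]^M$ satisfy $\mathbb E_t\|y_t\|_2^2\le2\rho$, and are independent of the slot $a_t$ drawn by $\mathcal B(M,s)$ given the past. Let $b_t$ be slots determined before round $t$ that change at most $s-1$ times. Then

$$\mathbb E\sum_t\big(y_t(a_t)-y_t(b_t)\big)=O\Big(\sqrt{sT\big(M+\rho\ln(e+T/(\rho s))\big)}\Big).$$

> **Algorithm 2: A pool reduction for sparse MAB**
>
> Set $M=\big\lceil\min\{(n^2\rho^2T/S)^{1/3},\ \rho\sqrt{nT/K}\}\big\rceil$ and $\gamma=\min\{1,MK/(2\rho T)\}$.
>
> If $M\ge K$, run $\mathcal B(K,S)$ on the actions. Otherwise run $\mathcal B(M+1,2S)$ on initially empty slots $0,\dots,M$. In each round:
>
> 1. Independently draw $a_t$ from $\mathcal B$, a uniform $X_t\in[K]$, and $\xi_t\sim\mathrm{Bernoulli}(\gamma)$. In this round, every empty slot stands for $X_t$.
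> 2. If $\xi_t=0$, play the action of slot $a_t$ and report its loss to $\mathcal B$.
> 3. If $\xi_t=1$, play $X_t$ and report $0$. If $\ell_t(X_t)\ne0$ and $X_t$ is not yet stored, store it permanently in an empty slot among $1,\dots,M$, if one remains.

**Theorem 7.** Algorithm 2 ensures $\mathcal R=O\big(\sqrt{nKT}+(n\rho S)^{1/3}T^{2/3}\big)$.

The proof is in Appendix C.2. By weighted AM-GM, $\sqrt{nKT}\le n^{1/3}T^{2/3}+nK^2$, so this bound is never worse than (3). It saves a factor $n^{1/3}$ in the leading term and removes the cubic dependence on $K$.

Running $\mathcal B(K,S)$ directly gives $O(\sqrt{(K+\rho\lambda)ST})$, and $\mathcal R\le2T$ always holds. Together with Theorems 5 and 7, this yields the following.

**Corollary 8.** Let $n\ge2$ and $S\ge3$. If $K\ge\rho\lambda$, then $\mathcal R^\star=\Theta(\Phi)$. In general, $\mathcal R^\star$ lies between $\Omega(\Phi)$ and $O(\Phi\sqrt\lambda)$.

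## 5 Conclusion

With stochastic losses, memory saves more than the cost of identifying an expert again: it can also remove that expert's gap from the cost of a return. One algorithm obtains this saving while remaining minimax optimal for adversarial losses. For sparse bandits, a simple pool reduction gives the optimal rate against adaptive environments.

Theorem 4(b) leaves polylogarithmic factors, and Corollary 8 leaves a factor $\sqrt\lambda$ for nearly dense losses. The bandit upper bounds also hold for oblivious environments, but Theorem 5 makes no claim about them.

## A Guarantees of the Sub-routines

We repeatedly use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

### A.1 Proof of Lemma 1

Put $g_t=x_t-\eta x_t^2$, $y_t=z_t+\delta$ and $u_t=\mathbf 1\{t\in U\}$. Then $g_t^2\le2x_t^2\le8$ and $\eta|g_t|\le1/2$. Moreover, $y_{t+1}$ is $y_t(1+\eta g_t)$ clipped to $[\delta,1+\delta]$.

For $u\in\{0,1\}$, the concave function $\Psi_u(y)=(u+\delta)\ln y-y$ is maximized at $u+\delta$, which lies in this interval. Clipping therefore cannot decrease it, and

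$$\Psi_{u_t}(y_{t+1})-\Psi_{u_t}(y_t)\ge(u_t+\delta)\ln(1+\eta g_t)-\eta y_tg_t\ge\eta(u_t-z_t)g_t-\eta^2(u_t+\delta)g_t^2.$$

The left side sums to

$$\Psi_0(y_{T+1})-\Psi_0(\delta)+\sum_{t\in U}\ln\frac{y_{t+1}}{y_t}\le s\ln(1+1/\delta).$$

Divide by $\eta$, and use $g_t^2\le2x_t^2\le8$ and $x_t=g_t+\eta x_t^2$. ∎

### A.2 Proof of Lemma 2

Put $g_t=x_t+2\eta x_t^2$. Then $|g_t|\le1.4|x_t|$, so $g_t^2\le2x_t^2$ and $\eta|g_t|\le1/2$. The update can be written as

$$v_{t+1}=(1-\tfrac1T)v_t\big(1+\eta(1-v_t)g_t\big)+\tfrac1{2T},\qquad1-v_{t+1}=(1-\tfrac1T)(1-v_t)(1-\eta v_tg_t)+\tfrac1{2T}.$$

Thus $v_t$ and $1-v_t$ stay in $[1/(2T),1]$. Drop the additive terms, take logarithms and telescope over $I$. Since $(1-1/T)^T\ge1/4$, we obtain

$$\eta\sum_{t\in I}(1-v_t)(g_t-\eta g_t^2)\le\Lambda,\qquad\eta\sum_{t\in I}v_t(-g_t-\eta g_t^2)\le\Lambda.$$

Finally, $g_t-\eta g_t^2\ge x_t$ and $-g_t-\eta g_t^2\ge-x_t-4\eta x_t^2$. ∎

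### A.3 The algorithm $\mathcal B$ and the proof of Lemma 6

If $sM>T$, any algorithm satisfies the bound. Otherwise set

$$\delta=\sqrt{\frac s{MT}}\le\frac1M,\qquad\omega=\ln\Big(1+\frac1{\rho\delta}\Big),\qquad\epsilon=\sqrt{\frac{s\rho\omega}T}.$$

Let $\psi(q)=\sum_af(q(a))$, where

$$f'(x)=-\frac2x-\frac\rho\epsilon\ln\Big(1+\frac1{\rho x}\Big),\qquad f''(x)=\frac2{x^2}+\frac\rho{\epsilon x(1+\rho x)}.$$

Let $D$ be the Bregman divergence of $\psi$, and let $\mathcal Q$ be the set of distributions with all entries at least $\delta$. The algorithm starts with $q_1$ uniform. It draws $a_t\sim q_t$, forms $\hat y_t=y_t(a_t)e_{a_t}/q_t(a_t)$, and sets

$$q_{t+1}=\arg\min_{q\in\mathcal Q}\ \langle q,\hat y_t\rangle+D(q,q_t).$$

Put $u_t=(1-M\delta)e_{b_t}+\delta\mathbf 1\in\mathcal Q$. First-order optimality gives

$$\langle q_t-u_t,\hat y_t\rangle\le D(u_t,q_t)-D(u_t,q_{t+1})+\big[\langle q_t-q_{t+1},\hat y_t\rangle-D(q_{t+1},q_t)\big].\tag{4}$$

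**Divergence terms.** Let $G=f'(1)-f'(\delta)\le2/\delta+\rho\omega/\epsilon$. All $u_t$ have the same value of $\psi$, so

$$D(u_t,q_t)-D(u_{t-1},q_t)=\langle\nabla\psi(q_t),u_{t-1}-u_t\rangle\le G\,\mathbf 1\{b_t\ne b_{t-1}\}.$$

Also $D(u_1,q_1)=\psi(u_1)-\psi(q_1)\le\langle\nabla\psi(u_1),u_1-q_1\rangle\le G$. Hence the first two terms on the right of (4) sum to at most $sG$.

**Stability term.** Write $x=q_t(a_t)$ and $c=\hat y_t(a_t)$, so $|c|\le1/x$. The bracket in (4) is at most the supremum over $x'>0$ of $c(x-x')-D_f(x',x)$.

This expression is nonincreasing for $x'\ge2x$, because there $f'(x')-f'(x)\ge1/x$. On $(0,2x]$ we have $f''\ge f''(x)/4$, so $D_f(x',x)\ge f''(x)(x'-x)^2/8$. The supremum is therefore at most $2c^2/f''(x)$. Its conditional expectation is at most

$$2\epsilon\sum_a\mathbb E_t[y_t(a)^2]\Big(\frac1\rho+q_t(a)\Big)\le6\epsilon.$$

The estimator is unbiased, and $u_t$ is determined before round $t$. Replacing $u_t$ by $e_{b_t}$ costs at most $2M\delta$ per round. The regret is thus at most

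$$2M\delta T+sG+6\epsilon T\le4\sqrt{sMT}+7\sqrt{s\rho\omega T}.$$

Finally, $1+1/(\rho\delta)\le(1+M/\rho)(1+T/(\rho s))$, which gives $\rho\omega\le M+\rho\ln(1+T/(\rho s))$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3

**A bound for each copy.** The initial weights sum to at most $\frac28\sum_{c\ge0}(c+1)2^{-c}=1$. The change in total weight in round $t$ is a multiple of $\sum_ip_t(i)r_t(i)=0$. All weights are positive, so $w_{T+1}(i,j)\le1$.

Fix $i$ and $j=(k,a,h)$, and write $x_t=x_t^h(i)$ and $z_t=z_t(i,j)$. Taking logarithms and using $z_t^2\le z_t$ gives

$$\eta_k\sum_tz_t(x_t-\eta_kx_t^2)\le\ln(8K2^{L-k}).$$

Combine this with Lemma 1 and $T\le4^L$. For every union $U$ of $s$ intervals,

$$\sum_{t\in U}x_t^h(i)\le3\eta_k\sum_{t\in U}x_t^h(i)^2+\frac{4^{L-k-a}+s\ln(1+4^a)+\ln(8K2^{L-k})}{\eta_k}.\tag{5}$$

We deduce that, for every $\eta\in(0,1/128]$ and $s\ge1$,

$$\sum_{t\in U}r_t(i)\le3\eta\sum_{t\in U}r_t(i)^2+O\Big(\frac{s\ln(e+\eta^2T/s)+\ln K}\eta\Big).\tag{6}$$

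If $\eta<\eta_L$, use the copy $(L,0,0)$ and note that $3\eta_L\sum_tr_t(i)^2\le12\eta_LT\le1/\eta_L$.

Otherwise choose $k$ with $\eta/2<\eta_k\le\eta$, so that $4^{L-k}\le2^{16}\eta^2T$. Let $a\ge0$ be the least integer with $4^{L-k-a}\le s$. Then

$$a\le L-k,\qquad4^a\le1+2^{18}\eta^2T/s,\qquad2^{L-k}\le4^as.$$

Now (5) for the copy $(k,a,0)$ gives (6).

**Part (a).** For $c\ge1$ and $y\ge0$, we have $\ln(e+y)\le\ln(ec)+y/c$. Hence

$$\sum_{i\in\mathcal J}S_i\ln(e+\eta^2T/S_i)\le S\ln(ec)+n\eta^2T/c.\tag{7}$$

Apply (6) with $U=\{t:i_t=i\}$, sum over $i$, and use (7) with $c=n$. This gives $\mathcal R=O(\eta T+\Gamma/\eta)$. If $\Gamma\le T$, take $\eta=\sqrt{\Gamma/T}/128$. Otherwise use $\mathcal R\le2T$.

**Part (b).** We use the self-bounding argument of Gaillard et al. (2014) and Luo and Schapire (2015). Define

$$\bar r_t=\mathbb E_t[r_t(i_t)],\qquad R_i=\mathbb E\sum_{t:i_t=i}r_t(i),\qquad V_i=\mathbb E\sum_{t:i_t=i}r_t(i)^2.$$

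We have $\bar r_t\ge\alpha_{i_t}(1-p_t(i_t))\ge0$ and $r_t(i_t)^2\le4(1-p_t(i_t))$. Therefore

$$V_i\le4R_i/\alpha_i.\tag{8}$$

Take expectations in (6) with $\eta=\alpha_i/256$. The variance term is at most $R_i/2$. Rearrange and sum over $i$.

**Part (c).** The idea is to let the gates absorb the easy periods between visits to $i$, so that the slow copy of $i$ sees only a few long intervals.

*Step 1: levels.* Define the level of an action $i\in\mathcal J$ by

$$k_i=\min\big\{L,\ \min\{k\in\mathbb Z_{\ge0}:2^{-k}\le\alpha_i\}\big\}.$$

Then $2^{k_i}\le2/\alpha_i$, and $2^{-k_i}\le\alpha_i$ whenever $k_i<L$.

An *absence* of $i$ is the interval $A$ strictly between two consecutive visits to $i$. Its level is $k(A)=\lceil\log_2d\rceil+\max_{t\in A}k_{i_t}$. If $A$ immediately precedes the visit $\sigma$, then $2^{k(A)}\le4d/\beta_\sigma$.

For $0\le k\le k_i$, let $U_i^k$ be the union of the visits to $i$ and its absences of level less than $k$. It consists of

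$$s_i^k=1+\#\{\text{absences of }i\text{ of level at least }k\}$$

intervals. For $k<k_i$, let $E_i^k=U_i^{k+1}\setminus U_i^k$. This is the union of the absences of level $k$, and it has at most $s_i^k$ intervals. We need two facts.

- **(F1)** If $t\in E_i^k$, then $\alpha_{i_t}\ge128d\eta_k$. Indeed, $k_{i_t}\le k-\lceil\log_2d\rceil<L$, so $\alpha_{i_t}\ge2^{-k_{i_t}}\ge d2^{-k}$.
- **(F2)** Each round $t$ lies in at most $d$ of the sets $E_i^k$. For fixed $i$ these sets are disjoint, so the count is at most $n$. For fixed $k$, the membership $t\in E_i^k$ forces $i$ to be the last benchmark action before $t$ whose level exceeds $k$. So the count is also at most $L$.

*Step 2: gates are rarely open during absences.* Fix $i$ and suppress it from the notation. Put $B^k=s^k\Lambda/\eta_k$ for $k\le k_i$. For $k<k_i$, put

$$N^k=\mathbb E\sum_{t\in E^k}\mu_t^{k+1},\qquad P^k=\mathbb E\sum_{t\in E^k}\bar r_t,\qquad D^k=-\mathbb E\sum_{t\in E^k}x_t^{k+1}.$$

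Note that $x_t^{k+1}=v_t^kx_t^k$ and $v_t^k(x_t^k)^2\le4\mu_t^{k+1}$. The second inequality of Lemma 2, applied to each interval of $E^k$, gives

$$D^k\le B^k+16\eta_kN^k.\tag{9}$$

For $t\in E^k$, (F1) gives

$$\mathbb E_t[-r_t(i)]=\mathbb E_t[\ell_t(i)-\ell_t(i_t)]-\bar r_t\ge128d\eta_k-\bar r_t.$$

The factor $\mu_t^{k+1}\in[0,1]$ is determined before round $t$, and $\bar r_t\ge0$. Hence $D^k\ge128d\eta_kN^k-P^k$. Together with (9), this yields

$$\eta_kN^k\le\frac{B^k+P^k}{112d}.\tag{10}$$

*Step 3: passing through the gates.* For $k<k_i$,

$$\sum_{t\in U^k}x_t^k=\sum_{t\in U^{k+1}}x_t^{k+1}+\sum_{t\in U^k}(1-v_t^k)x_t^k-\sum_{t\in E^k}x_t^{k+1}.$$

The middle sum on the right is at most $B^k$ by the first inequality of Lemma 2. The last term has expectation $D^k$. Write $\kappa=k_i$. Since $R_i=\mathbb E\sum_{t\in U^0}x_t^0$, iterating and using (9) gives

$$R_i\le\mathbb E\sum_{t\in U^\kappa}x_t^\kappa+\sum_{k<\kappa}\big(2B^k+16\eta_kN^k\big).$$

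Apply (5) to $U^\kappa$ and the copy $(\kappa,L-\kappa,\kappa)$. Its last term is $O(B^\kappa+\ln K/\eta_\kappa)$. Since $\mu_t^\kappa\le\mu_t^{k+1}$ for $k<\kappa$, its variance satisfies

$$\mathbb E\sum_{t\in U^\kappa}(x_t^\kappa)^2\le V_i+4\sum_{k<\kappa}N^k.$$

Using $\eta_\kappa\le\eta_k$ and $1/\eta_\kappa\le256/\alpha_i$, we obtain

$$R_i\le3\eta_\kappa V_i+28\sum_{k<\kappa}\eta_kN^k+O\Big(\frac{\ln K}{\alpha_i}+\sum_{k\le\kappa}B^k\Big).$$

If $\kappa<L$, then $\eta_\kappa\le\alpha_i/128$, so (8) gives $3\eta_\kappa V_i\le R_i/4$. If $\kappa=L$, then $3\eta_\kappa V_i\le12\eta_LT\le B^L$. In both cases, (10) gives

$$R_i\le\frac{R_i}4+\frac1{4d}\sum_{k<k_i}P_i^k+O\Big(\frac{\ln K}{\alpha_i}+\Lambda\sum_{k\le k_i}2^ks_i^k\Big).\tag{11}$$

*Step 4: summing.* By (F2) and $\bar r_t\ge0$, we have $\sum_{i,k}P_i^k\le d\mathcal R$. So the first two terms on the right of (11) sum over $i$ to at most $\mathcal R/2$. Moreover,

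$$\sum_{k\le k_i}2^ks_i^k\le2\cdot2^{k_i}+2\sum_{\text{absences }A\text{ of }i}2^{\min\{k_i,k(A)\}}\le\sum_{\text{visits }\sigma\text{ to }i}\frac8{\max\{\alpha_\sigma,\beta_\sigma/d\}}.$$

Summing (11) and rearranging proves (c). ∎

### B.2 Proof of Theorem 4

**Upper bounds.** For (a), combine $\mathcal R\le2T$, Theorem 3(a), and Theorem 3(b) with every $\alpha_i=\alpha$. In the last of these, use (7) with $\alpha$ in place of $\eta$ and $c=n(1+\alpha^2T/S)$.

For (b), put $\theta_\sigma=\max\{\alpha_\sigma,\beta_\sigma\}$. First visits have $\theta_\sigma=\alpha_\sigma$, so Theorem 3(c) gives

$$\mathcal R=O\Big((\ln K+\ln^2T)\sum_\sigma1/\theta_\sigma\Big).$$

Given $x\ge\alpha_1$, let $m$ be the largest index with $\alpha_m\le x$. Delete from the benchmark all rounds whose label exceeds $m$. Each visit with $\theta_\sigma\le x$ begins a maximal constant run of the remaining sequence.

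Choose a label maximizing $S_i$ over $i\le m$. The other labels account for at most $Q_m-1$ runs, so this label accounts for at most $Q_m$. Thus at most $2Q_m\le2Hx$ visits have $\theta_\sigma\le x$. The $j$-th smallest $\theta_\sigma$ is therefore at least $j/(2H)$, and $\sum_\sigma1/\theta_\sigma\le2H\ln(eT)$.

**Two constructions for the lower bounds.** We split time into blocks of nearly equal length, with independent hidden parameters. Given these parameters, losses are independent $\pm1$ variables, and the benchmark follows the smallest mean. We bound the regret of each block conditionally on earlier blocks. Averaging then produces a fixed hard instance.

By Cauchy–Schwarz, every event $A$ satisfies

$$P(A)^2\le P_0(A)\,\mathbb E_{P_0}\big[(dP/dP_0)^2\big].\tag{12}$$

For one $\pm1$ observation with means $\nu$ and $\nu_0$, the second moment in (12) equals $1+(\nu-\nu_0)^2/(1-\nu_0^2)$. It multiplies over independent observations.

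*Identification blocks.* One of $k\ge2$ candidates, chosen uniformly, has mean $-\alpha$, where $\alpha\le1$. All other actions have mean $0$. Compare with the law in which all means are $0$. By (12) and Jensen's inequality, the learner is correct in round $t$ of the block with probability at most $\sqrt{e^{\alpha^2(t-1)}/k}$. This is at most $2^{-1/4}$ as long as $t-1\le\ln k/(2\alpha^2)$. Hence $b\le T$ such blocks force regret

$$\Omega\big(\min\{\alpha T,\ b\ln k/\alpha\}\big).\tag{13}$$

*Change-point blocks.* This is the usual hidden change-point argument (compare Garivier and Moulines, 2011). Let $\alpha\le1/4$, and suppose the block length $B$ satisfies $x=\alpha^2B>1$. Put $k=\lceil\sqrt x\rceil$ and $\tau=\lceil\ln k/(5\alpha^2)\rceil$. Since $\ln k/(5\alpha^2)>2$ and $\ln k\le k/2$, we have $k\tau\le0.15k^2/\alpha^2\le B$. So the block contains $k$ consecutive pieces of length $\tau$.

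Action 1 has mean $0$. Action 2 has mean $\alpha$ before a change and $-\alpha$ afterwards. All other actions have loss $1$. With probability $1/2$ there is no change (law $P_0$). Otherwise the change occurs at the start of a uniformly random piece $j$ (law $P_j$).

For $t$ in piece $j$, the second moment in (12) for the observations before $t$ is at most $e^{5\alpha^2(\tau-1)}\le k$. With $y=P_j(I_t=2)$, it follows that

$$P_0(I_t=2)+\frac1kP_j(I_t\ne2)\ge\frac{y^2+1-y}k\ge\frac3{4k}.$$

Summing over the $k\tau$ rounds, the regret of the block is at least $3\alpha\tau/8=\Omega(\ln x/\alpha)$. If $\alpha^2T>S\ge2$, use $\lfloor S/2\rfloor$ blocks, each of length at least $T/S$. The benchmark has at most two actions and $S$ visits, and the regret is

$$\Omega\big(S\ln(\alpha^2T/S)/\alpha\big).\tag{14}$$

**Lower bound in (a).** For any $\alpha'\in[\alpha,1]$, apply (13) with $(b,k)=(n,K)$ and with $(b,k)=(S,n)$. The larger of the two bounds is $\Omega(\min\{\alpha'T,\Gamma/\alpha'\})$.

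If $\alpha^2T\le\Gamma$, the choice $\alpha'=\min\{1,\sqrt{\Gamma/T}\}$ gives $\Omega(\min\{T,\sqrt{T\Gamma}\})$. Otherwise $\alpha'=\alpha$ gives $\Omega(\Gamma/\alpha)$, and (14) applies because $\Gamma\ge S$. These two bounds give the claim, since $\ln(1+y)\le1+\ln y$ for $y\ge1$.

**Lower bound in (b).** We prove the bound $\Omega(Q_m/\alpha_m)$ for each $m$. For $m=1$, use one identification block with gap $\alpha_1$.

For $m\ge2$, split $[m]$ greedily into two groups whose sums of $S_i$ differ by at most $\max_{i\le m}S_i$. Each sum is then at least $b=\lceil(Q_m-1)/2\rceil\ge Q_m/4$. From each group, form a list of $b$ actions in which $i$ appears at most $S_i$ times.

Use $b$ identification blocks with gap $\alpha_m$, where the two candidates in block $j$ are the $j$-th entries of the lists. Every resulting instance belongs to the class. Now (13) and $T\ge Q_m/\alpha_m^2$ finish the proof. ∎

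## C Proofs for Section 4

### C.1 Negative result

We state the hard construction as a lemma, derive Theorem 5 from it, and then prove the lemma.

**Lemma 9.** Let $g,h,m,s$ be positive integers with $g\le\rho$, $gh\le K-1$ and $m\le h$. For every algorithm, there are an adaptive $\rho$-sparse environment and a fixed benchmark, with at most $2s$ switches and at most $1+\min\{m,s\}$ distinct actions, such that

$$\mathcal R=\Omega\big(\min\{mT/h,\ \sqrt{sghT}\}\big).$$

**Proof of Theorem 5.** Let $s_0=\lfloor(S-1)/2\rfloor\ge S/4$. First take $g=1$, $h=m=K-1$ and $s=\min\{n-1,s_0\}\ge n/4$. Lemma 9 gives $\Omega(\min\{T,\sqrt{nKT}\})$.

Next let $k_0=\min\{K-1,\lceil(n^2\rho^2T/S)^{1/3}\rceil\}$, and take

$$g=\min\{\rho,k_0\},\qquad h=\lfloor k_0/g\rfloor,\qquad m=\min\{n-1,h\},\qquad s=s_0.$$

Then $gh\ge k_0/2$ and $m/h\ge\min\{1,(n-1)\rho/k_0\}$. Lemma 9 gives

$$\Omega\big(\min\{T,\ n\rho T/k_0,\ \sqrt{Sk_0T}\}\big)=\Omega\big(\min\{T,\ \sqrt{KST},\ (n\rho S)^{1/3}T^{2/3}\}\big).$$

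The two minima sum to at least $\Phi$. ∎

**Proof of Lemma 9.** Set

$$k=gh,\qquad q=\min\Big\{\frac m{8h},\sqrt{\frac{sk}T}\Big\},\qquad p=\frac qm\le\frac1{8h},\qquad B=\min\Big\{T,\Big\lfloor\frac k{4q}\Big\rfloor\Big\}.$$

Use $N=\lfloor T/B\rfloor$ blocks of length $B$, and give all losses the value zero in any remaining rounds.

*Environment.* Action $K$ is *safe*. Arrange $k$ other actions in $g$ groups of size $h$. Independently for each block and group, mark at most one action of the group as *hot*, each with probability $p$. A hot action is *live* in a round if the learner has not selected it earlier in that block.

Each round uses a fresh fair coin. On heads, the safe action has loss $-1/2$. On tails, each live action has loss $-1$. All other losses are zero, so the loss vector is $g$-sparse. Averaged over the coin, the safe action has loss $-1/4$ and a live action has loss $-1/2$.

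*Benchmark.* Independently of everything else, choose a uniform group and a uniform $m$-subset $J$ of it. Call a block *lucky* if $J$ contains a hot action. The number $Z$ of lucky blocks has law $\mathrm{Bin}(N,q)$. The benchmark plays the hot action of $J$ in the first $s$ lucky blocks, and plays the safe action otherwise. It satisfies the stated constraints.

*Discoveries.* Within the blocks, let $Y$ count the learner's selections of non-safe actions. Let $F$ count its selections of live actions, and $F_J$ its selections of live actions in $J$.

Suppose we also tell the learner the past coins and whether each action it has selected was hot. Given this information, an action not yet selected in the current block is hot with probability at most $p/(1-hp)\le8p/7$. An action already selected is not live. Since $J$ is independent of the interaction,

$$\mathbb EF\le\frac{8p}7\,\mathbb EY,\qquad\mathbb EF_J=\frac mk\,\mathbb EF\le\frac{8q}{7k}\,\mathbb EY.$$

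*Regret.* The learner's expected loss exceeds that of the safe action by $\mathbb EY/4-\mathbb EF/2$. In a lucky block that it uses, the benchmark gains $1/4$ per round over the safe action while its action is live, and loses $1/4$ per round afterwards. Therefore

$$\mathcal R\ge\frac{\mathbb EY}4-\frac{\mathbb EF}2+\frac B4\,\mathbb E\min\{Z,s\}-\frac B2\,\mathbb EF_J\ge\Big(\frac14-\frac1{14}-\frac17\Big)\mathbb EY+\frac B4\,\mathbb E\min\{Z,s\}.$$

The coefficient of $\mathbb EY$ is positive. From $\min\{Z,s\}\ge s(1-(1-1/s)^Z)$ we get

$$\mathbb E\min\{Z,s\}\ge s(1-e^{-Nq/s})\ge\tfrac12\min\{Nq,s\}.$$

Also $NB\ge T/2$, and $sB\ge\min\{T,sk/(8q)\}\ge qT/8$ because $q^2T\le sk$. Thus $\mathcal R=\Omega(qT)$ on average.

Fix the hot actions, the coins and $J$ so that the regret is at least this average. The environment is now a deterministic function of the learner's past actions, and the benchmark is a fixed sequence. ∎

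### C.2 Proof of Theorem 7

We may assume $nK\le T$ and $n\rho S\le T$, since otherwise $\mathcal R\le2T$ suffices. Put $M_1=(n^2\rho^2T/S)^{1/3}$ and $M_2=\rho\sqrt{nT/K}$. Both are at least $1$, so $M\le2\min\{M_1,M_2\}$. In particular, $\gamma=MK/(2\rho T)\le1$.

Since $\rho\lambda=O(\rho(T/(\rho S))^{1/3})=O(M_1)$, we have

$$\sqrt{ST(M+\rho\lambda)}=O\big((n\rho S)^{1/3}T^{2/3}\big).\tag{15}$$

If $M\ge K$, Lemma 6 and (15) prove the theorem. Assume from now on that $M<K$.

**Regret within the pool.** Let $A_t(a)$ be the action that slot $a$ stands for in round $t$. The losses faced by $\mathcal B$ are $y_t(a)=(1-\xi_t)\ell_t(A_t(a))$, which are independent of $a_t$ given the past. Stored actions are distinct, so

$$\mathbb E_t\|y_t\|_2^2\le\rho+(M+1)\rho/K\le2\rho.$$

Let $b_t$ be the slot storing $i_t$ at the start of round $t$, or $0$ if there is none. It changes at most $S-1+n\le2S-1$ times. Considering the two values of $\xi_t$ shows that

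$$\ell_t(I_t)-\ell_t(i_t)\le\big(y_t(a_t)-y_t(b_t)\big)+2\xi_t+|\ell_t(X_t)|+\mathbf 1\{b_t=0\}|\ell_t(i_t)|.\tag{16}$$

By Lemma 6, the first term contributes at most the order of (15). The second contributes $2\gamma T=MK/\rho$ in expectation. The third contributes at most $\rho T/K\le\rho T/M$.

**Actions outside the pool.** Say that $i$ is *detected* in round $t$ if $\xi_t=1$, $X_t=i$ and $\ell_t(i)\ne0$. Each round has a detection with conditional probability at most $\gamma\rho/K=M/(2T)$. The total number of detections is therefore at most $M/2$ plus a mean-zero martingale of variance at most $M/2$. By Chebyshev's inequality, it exceeds $M$ with probability at most $2/M$. Outside this event, every detected action is stored.

Let $N_i$ count the rounds in which $\ell_t(i)\ne0$ and $i$ has not been detected earlier. Each such round gives the first detection of $i$ with conditional probability $\gamma/K$. Hence $\mathbb EN_i\le K/\gamma=2\rho T/M$. The last term of (16) thus contributes at most

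$$\sum_{i\in\mathcal J}\mathbb EN_i+\frac{2T}M\le\frac{4n\rho T}M.$$

Altogether,

$$\mathcal R\le O\big((n\rho S)^{1/3}T^{2/3}\big)+\frac{MK}\rho+\frac{5n\rho T}M.$$

Here $MK/\rho\le2M_2K/\rho=2\sqrt{nKT}$, and

$$\frac{n\rho T}M\le\frac{n\rho T}{M_1}+\frac{n\rho T}{M_2}=(n\rho S)^{1/3}T^{2/3}+\sqrt{nKT}.$$

This proves the theorem. ∎
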